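# Proving $d^*$-Privacy of a Continual-Release Mechanism Using Unit Steps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiao, Reiter and Zhang defend against storage side channels with a Laplace-noise mechanism that they prove to be $(d^*,2\epsilon)$-private, where $d^*$ is the L1 distance between the increments of two input sequences. We give a shorter, self-contained proof of this theorem, with the same constant, for real-valued sequences of any length. As in the original, the inputs are fixed in advance and the noise variables are independent and exact. The proof writes down the output density, reduces to inputs that differ by a unit step, and ends with a pigeonhole argument. It uses no composition theorem and no partition of time into blocks or tree levels. It also shows that the factor 2 is optimal for sequences of length at least four.

**Categories and Subject Descriptors**

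D.4.6 [**OPERATING SYSTEMS**]: Security and Protection—*Information flow controls*

**General Terms**

Security, Theory

**Keywords**

Differential privacy; $d$-privacy; continual release

## 1. INTRODUCTION

An operating system that reports the resource usage of a process can reveal what the process is doing. Xiao, Reiter and Zhang [11] limit this leakage by adding correlated Laplace noise to successive readings of each protected value. Their guarantee rests on one theorem [11, Prop. 6]: the mechanism is $(d^*,2\epsilon)$-private.

The published proof follows the construction of the mechanism. It sorts the readings into three classes, divides the largest class into blocks of doubling length, and divides each block into levels. It then bounds a likelihood ratio for each piece and multiplies the bounds.

In this paper we show that the division into blocks and levels is unnecessary. It suffices to hide a single unit step in the input. Such a step affects at most one noise term whose index is a power of two, and some number $m$ of others. The existence of those $m$ terms forces the step to occur at time $2^m$ or later, when each of them already has scale at least $m/\epsilon$. Together they therefore cost at most $\epsilon$, and the remaining term costs at most another $\epsilon$.

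We make two contributions, both for inputs fixed in advance and independent, exact Laplace noise:

- We prove the theorem at full strength in three short steps, using no result from the privacy literature (Prop. 1). A routine limit extends it to infinite sequences at finite distance (Prop. 2).
- We show that the inequality in the last step is equivalent to the theorem, and that the constant cannot be lowered for sequences of length at least four (Prop. 3).

Sec. 2 credits the ideas we use, and Sec. 3 defines the mechanism. Sec. 4 states the theorem, and Sec. 5 examines its tightness and compares our proof with the alternatives. Secs. 6 and 7 give limitations and conclusions. All proofs are in App. A.

## 2. RELATED WORK

Private counting with dyadic partial sums is due to Dwork et al. [5] and Chan et al. [3]. The mechanism studied here comes from the hybrid mechanism of Chan et al., which runs a binary tree on each block of a doubling sequence and releases the block totals separately. Their analysis counts the partial sums that contain a given item. Xiao et al. [11] extended the guarantee from binary streams to $d^*$-privacy, an instance of the metric privacy of Chatzikokolakis et al. [4]. Theirs is the only published proof of the $d^*$ statement that we know.

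We draw on two further lines of work. The first concerns additive noise. Proving privacy by applying the triangle inequality to a density proportional to $\exp(-\epsilon\|z-x\|)$ is the argument behind the $K$-norm mechanism of Hardt and Talwar [8]. Reducing L1 sensitivity to the worst single coordinate is the column bound for the matrix mechanism of Li et al. [9]. The first two steps of our proof are instances of these ideas.

The second concerns the index structure. Subtracting from an index the largest power of two that divides it is the rule of Fenwick's tree [6]. Andersson and Pagh [2, Sec. 3.1] show that, in the binary mechanism, the number of useful nodes affected by item $t$ equals the number of zeros in the padded binary expansion of $t-1$. Andersson et al. [1] express the hybrid mechanism, with Gaussian noise, as a matrix factorization. These results suggest a second proof of the theorem, which is the simplest alternative we know and which we compare with ours in Sec. 5.2.

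Like all of these analyses of tree mechanisms, our last step uses the fact that distinct dyadic intervals of equal length are disjoint. It differs in bounding the noise scales from below by the number of affected terms, so that the terms never have to be placed in a block or a tree.

## 3. BACKGROUND

### 3.1 $d^*$-Privacy

We write $x=\langle x[1],\dots,x[n]\rangle\in\mathbb{R}^n$, and give every vector the additional entry $x[0]=0$. The distance of interest is

$$d^*(x,x')=\sum_{i=1}^{n}\bigl|(x[i]-x[i-1])-(x'[i]-x'[i-1])\bigr|.$$

A randomized algorithm $A$ is *$(d^*,\eta)$-private* if

$$\mathbb{P}(A(x)\in Z)\le\exp\bigl(\eta\, d^*(x,x')\bigr)\,\mathbb{P}(A(x')\in Z)$$

for all inputs $x,x'$ and all measurable sets $Z$.

### 3.2 The Mechanism

Let $D(i)$ be the largest power of two dividing $i$, where $1=2^0$ counts as a power of two. Define

$$G(i)=\begin{cases}0 & \text{if } i=1\\ i/2 & \text{if } i=D(i)\ge2\\ i-D(i) & \text{if } i>D(i)\end{cases}
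\qquad\qquad
b_i=\begin{cases}1 & \text{if } i=D(i)\\ \lfloor\log_2 i\rfloor & \text{otherwise.}\end{cases}$$

Fix $\epsilon>0$. Let $r_1,r_2,\dots$ be independent, with $r_i\sim\mathsf{Lap}(b_i/\epsilon)$; that is, $r_i$ has density $\frac{\epsilon}{2b_i}\exp(-\epsilon|t|/b_i)$. The mechanism $A$ of [11, Eqns. 1–3] returns $A(x)=\tilde x$, where $\tilde x[0]=0$ and

$$\tilde x[i]=\tilde x[G(i)]+(x[i]-x[G(i)])+r_i. \tag{1}$$

## 4. DESIGN OF THE PROOF

### 4.1 Overview

For $v\in\mathbb{R}^n$, let

$$\|v\|=\sum_{i=1}^{n}\frac{|v[i]-v[G(i)]|}{b_i}. \tag{2}$$

This is a sum of absolute values of linear forms, so it is absolutely homogeneous and satisfies the triangle inequality. For $0\le s<n$, the *unit step* $h_s$ is the vector with $h_s[i]=1$ if $i>s$ and $h_s[i]=0$ otherwise.

The privacy loss between $x$ and $x'$ turns out to be at most $\epsilon\|x-x'\|$. Since $d^*(x,x')$ is the total height of the steps that make up $x-x'$, it is enough to show that $\|h_s\|\le2$.

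For example, take $s=8$ and $n\ge16$. The nonzero terms of $\|h_8\|$ have indices $9$, $10$, $12$ and $16$. The first three contribute $1/3$ each, and the last contributes $1$.

### 4.2 The Privacy Guarantee

Our main result is the theorem of Xiao et al., stated for real inputs and hence for their integer inputs.

**PROPOSITION 1.** *For every $n\ge1$ and $\epsilon>0$, the mechanism $A$ of Sec. 3.2 is $(d^*,2\epsilon)$-private on $\mathbb{R}^n$.*

Eqn. 1 also makes sense for infinite sequences, on which $d^*$ is defined by summing over all $i\ge1$.

**PROPOSITION 2.** *If $x,x'$ are infinite real sequences with $d^*(x,x')<\infty$, then $\mathbb{P}(A(x)\in Z)\le\exp(2\epsilon\, d^*(x,x'))\,\mathbb{P}(A(x')\in Z)$ for every $Z$ in the product $\sigma$-algebra.*

## 5. EVALUATION

### 5.1 Tightness

Nothing is lost in the reduction to unit steps. Any proof of Prop. 1 must therefore establish, explicitly or not, the inequality $\|h_s\|\le2$.

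**PROPOSITION 3.** *For finite $n$, the least $c$ such that $A$ is $(d^*,c\epsilon)$-private on $\mathbb{R}^n$ is $\max_s\|h_s\|$. The same holds if the inputs are restricted to nonnegative integers. For $n\ge4$, this value is $2$.*

### 5.2 Comparison with Other Proofs

The proof in [11] uses a Laplace bound and a composition bound, which are its Props. 2 and 1. It derives three separate likelihood estimates, one of them through a triple product over blocks, levels and indices.

The alternative mentioned in Sec. 2 is shorter. One expresses $A$ as post-processing of a Laplace mechanism applied to rescaled partial sums of the increments, and invokes the column bound [9]. One then splits each column between the block totals and a single block [3, 1]. Finally, one identifies that block with a binary tree and counts the nodes affected [2].

| | Proof in [11] | Alternative from [1, 2, 3, 9] | This paper |
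|---|---|---|---|
| Probabilistic part | Laplace bound and composition | Factorization, Laplace mechanism and post-processing | One density formula |
| Partition into doubling blocks | Yes | Yes | No |
| Structure inside a block | Levels | Binary tree | None |
| Final count | Product over blocks and levels | Zero digits against tree height | $m$ terms, each at most $1/m$ |

**Table 1: Ingredients of three proofs of Prop. 1**

The saving over [11] is large. The saving over the alternative is smaller, since both arguments reduce to the same inequality. We reach it without a factorization and prove it without the block and tree decomposition.

## 6. DISCUSSION

**Scope.** Like the original theorem, ours concerns the mathematical mechanism on inputs fixed in advance. It does not cover floating-point implementations, in which Laplace sampling can leak additional information [10].

**Other noise schedules.** The first two steps of the proof use only $0\le G(i)<i$ and $b_i>0$. For any such choice of $G$ and $b$, a privacy guarantee on $\mathbb{R}^n$ thus follows from a bound on the $n$ numbers $\|h_s\|$.

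## 7. CONCLUSION

The $(d^*,2\epsilon)$-privacy of the mechanism of Xiao et al. is equivalent to the statement that a unit step has norm at most 2. That statement holds because a step that affects $m$ noise terms at indices other than powers of two occurs late enough for each to have scale at least $m/\epsilon$.

## APPENDIX

## A. PROOFS

**Proof of Prop. 1.**

*The density.* By Eqn. 1, given earlier outputs $z[1],\dots,z[i-1]$, the $i$-th output is Laplace with scale $b_i/\epsilon$ and center $z[G(i)]+x[i]-x[G(i)]$. Multiplying these conditional densities shows that $A(x)$ has density

$$p_x(z)=C\exp(-\epsilon\|z-x\|),$$

where $C$ does not depend on $x$ or $z$.

*Reduction to a step.* Write $x-x'=\sum_{s=0}^{n-1}a_sh_s$, where the $a_s$ are the successive increments of $x-x'$. Then $\sum_s|a_s|=d^*(x,x')$, and two uses of the triangle inequality give

$$\frac1\epsilon\ln\frac{p_x(z)}{p_{x'}(z)}=\|z-x'\|-\|z-x\|\le\|x-x'\|\le d^*(x,x')\max_s\|h_s\|. \tag{3}$$

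Integrating over $Z$ will finish the proof once we show that $\|h_s\|\le2$.

*The count.* By Eqn. 2, $\|h_s\|$ is the sum of $1/b_i$ over the indices $i\le n$ with $G(i)\le s<i$. At most one of these is a power of two, because the ranges $[0,1),[1,2),[2,4),\dots$ are disjoint. It contributes $1$.

Suppose there are $m\ge1$ other such indices. Each is the first multiple of $D(i)$ above $s$, so their values $D(i)$ are distinct powers of two. One of them therefore has $D(i)\ge2^{m-1}$. As this $i$ is not a power of two, $i\ge3D(i)$, and so

$$s\ge i-D(i)\ge2D(i)\ge2^m.$$

All $m$ indices exceed $s$, so all have $b_i\ge m$, and together they contribute at most $1$. Hence $\|h_s\|\le2$. □

**Proof of Prop. 2.** The first $n$ outputs depend only on the first $n$ inputs, and truncation does not increase $d^*$. By Prop. 1, the inequality thus holds on the algebra of events determined by finitely many outputs. It is preserved under increasing unions and decreasing intersections of sequences of events. The monotone class theorem [7, Sec. 6] states that a family closed under these two operations and containing an algebra also contains the $\sigma$-algebra it generates, which here is the product $\sigma$-algebra. □

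**Proof of Prop. 3.** By Eqn. 3, $c=\max_s\|h_s\|$ suffices. Conversely, take the nonnegative integer inputs $x=h_s$ and $x'=0$, for which $d^*(x,x')=1$. The ratio $p_x(z)/p_{x'}(z)$ is continuous and equals $\exp(\epsilon\|h_s\|)$ at $z=x$. Taking $Z$ to be a small ball around $x$ rules out every $c<\|h_s\|$.

For $n\ge4$, we have $G(3)=G(4)=2$ and $b_3=b_4=1$, so $\|h_2\|\ge2$. The count above gives the matching upper bound. □
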